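# Universal Chemical Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which probability distributions can a finite set of chemical reactions sample with no error at all? When can the same reactions also condition on evidence? We answer both questions for stochastic mass-action networks with hidden species. A distribution on $\mathbb N^d$ can be sampled if and only if its support is a finite union of translates of one finitely generated monoid, and its nonzero probabilities are at least $\exp(-O(|x|\log|x|))$. Every such distribution is sampled by a network in which clamping any set of visible species gives the exact conditional distribution. For positive distributions this network is bimolecular, and a single rate constant selects the target. If all rate constants must equal 1, the only further requirement is proportionality to a lower semicomputable function. A second construction samples positive distributions exactly from every initial state. Finally, if the network may make an irreversible random choice, every distribution with semilinear support is an exact limit distribution.

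## 1 Introduction

A cell that acts on noisy evidence could store what it knows in the fluctuations of its own molecular counts. Poole et al. [1] made this idea concrete. They built chemical reaction networks (CRNs) whose stationary distributions are those of Boltzmann machines, and which compute conditional probabilities when some species are clamped. They asked which distributions CRNs can sample in general, and whether their constructions extend beyond binary counts. They also noted that, without detailed balance, they had no formal link between clamping and conditioning.

Other work has treated finite supports and approximation. Cardelli, Kwiatkowska and Laurenti [2] obtained every finitely supported distribution as a limit distribution. Cappelletti, Ortiz-Muñoz, Anderson and Winfree [3] did so with detailed balanced networks. They also approximated arbitrary distributions by networks that are insensitive to their initial state. For infinite supports, these general constructions grow without bound as the error shrinks. Inference was extended to all detailed balanced CRNs in [4], and Xu, Hansen and Wiuf [5] classified stationary tails for one-dimensional chains. Brijder's survey [6] records as open the problem of characterizing the distributions that CRNs produce exactly.

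A CRN has finitely many parameters, so one might expect the answer to be a thin family of special functions. We show that there are only two constraints. Write $|x|$ for the sum of the entries of $x$. Call a distribution $\mu$ on $\mathbb N^d$ **admissible** if

- **(S)** its support is $B+P$, where $B\subset\mathbb N^d$ is finite and $P$ is a finitely generated submonoid of $\mathbb N^d$;
- **(T)** for some constant $c$, $\;\mu(x)\ge(|x|+2)^{-c(|x|+1)}$ for all $x$ in the support.

We prove that ergodic CRNs sample exactly the admissible distributions, and that exact inference by clamping costs no expressive power (Theorems 1 and 3). We identify the distributions available with computable rate constants (Theorem 4). For positive distributions, we make the approximation theorem of [3] for arbitrary initial states exact whenever this is possible (Theorem 5). We then treat limit distributions of non-ergodic networks, the setting of [2,6], and characterize them completely for one visible species (Theorem 6).

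The main tool is a subroutine whose mean running time is an arbitrary prescribed function of its input. CRNs can simulate register machines with a small chance of error [7,8]. That is not enough here, because errors and leftover molecules both alter the stationary distribution. We therefore never steer the registers. They fluctuate at equilibrium while a finite-state observer waits for them to carry out a computation by chance. The observer can only delay the system, so the equilibrium is undisturbed. A fixed-point argument then cancels the effect of its errors.

Several ingredients are borrowed. Fallible zero tests come from [7,8]. That a stationary law can depend on a delay only through its mean is familiar from queueing theory [9]. Races between very unlikely events were used by Freivalds [10], and storing information in a real probability goes back to Rabin [11]. The structure of mutual reachability behind Theorem 1 is known [12,13]. Our moves under clamping form a Markov basis in the sense of [14].

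## 2 Relevant Background

### 2.1 Chemical Reaction Networks (CRNs):

A CRN has a finite set of species and a finite set of reactions. A state $s$ is a vector of counts. We write $\#S$ for the count of species $S$, and $s!=\prod_i s_i!$. A reaction $u\to v$ with rate constant $k>0$ takes $s\ge u$ to $s-u+v$ with propensity $k\,s!/(s-u)!$. The CRN is **bimolecular** if every reaction has $|u|,|v|\le2$. The **reachability class** of $s_0$ is the set of states reachable from it.

If $u\to v$ and $v\to u$ both have rate constant 1, the pair satisfies detailed balance for the measure $1/s!$. Indeed, both fluxes equal $1/(s-u)!$.

We use standard facts about irreducible continuous-time chains [15]. A recurrent chain does not explode. It has an invariant measure, unique up to scale, given by the expected occupation times during an excursion. It is positive recurrent exactly when this measure is finite. A chain with a positive invariant measure of finite total flux is recurrent, because its jump chain then has an invariant probability.

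### 2.2 Sampling and Inference:

Species $X_1,\dots,X_d$ are **visible**, with counts $x$. All others are **hidden**. A distribution $\mu$ on $\mathbb N^d$ is **positive** if it has full support.

A CRN with initial state $s_0$ **samples** $\mu$ if the chain on the reachability class $\Omega$ of $s_0$ is irreducible and positive recurrent, and its stationary distribution has visible marginal $\mu$. A single trajectory then almost surely spends the fraction $\mu(x)$ of its time at $x$.

As in [1], **clamping** a set $U$ of visible species deletes every reaction that changes one of their counts. The sampler performs **exact inference** if, for every $U$ and every $s\in\Omega$, the clamped CRN started at $s$ samples $\mu(\,\cdot\mid x_U=s_U)$.

The sampler is **robust** if the chain almost surely enters $\Omega$ from every initial state. Its limit distribution is then independent of the initial state, as required in [3].

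More weakly, a CRN **converges to** $\mu$ from $s_0$ if its law at time $t$ tends to a probability distribution with visible marginal $\mu$.

### 2.3 Register Machines and Semicomputability:

A register machine is a finite program of increments, decrements and zero tests. From an index of a partial computable function one can effectively build a register machine that computes it [16]. Kleene's recursion theorem says that for every total computable map $\sigma$ on indices, some $e$ and $\sigma(e)$ index the same partial function [17].

A real-valued function is **lower semicomputable** if it is the pointwise limit of a computable nondecreasing sequence of rational-valued functions. A set is **semilinear** if it is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_r$.

## 3 Exact Constructions and Theorems

### 3.1 Two Constraints on Every Sampler:

Extra molecules never disable a reaction: if $s'$ is reachable from $s$, then $s'+p$ is reachable from $s+p$. Both constraints come from this fact.

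**Theorem 1.** *If a CRN samples $\mu$, then $\mu$ is admissible. If the rate constants are computable, then $\mu$ is also proportional to a lower semicomputable function.*

*Proof.* Let $\hat P=\{p\ge0: s_0+p\in\Omega\}$. For $s\in\Omega$ and $p\ge0$, the states $s+p$ and $s_0+p$ are mutually reachable. Hence $s+p\in\Omega$ if and only if $p\in\hat P$. It follows that $\hat P$ is closed under sums and under nonnegative differences, so it is generated by its minimal nonzero elements. By Dickson's lemma these are finite in number, as is the set $\hat B$ of minimal elements of $\Omega$. Thus $\Omega=\hat B+\hat P$, and projecting onto the visible species gives (S).

Every $x$ in the support is the projection of a state $b+p_1+\dots+p_\ell$, where $b\in\hat B$ and the $p_i$ are generators with nonzero projection. In particular $\ell\le|x|$. Fix a path from $s_0$ to each $b\in\hat B$, and to $s_0+p$ for each generator $p$. Concatenating translates of these paths reaches our state in $O(|x|+1)$ steps, through states of size $O(|x|+1)$.

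Let $\pi$ be the stationary distribution, $k_{\min}$ the least rate constant, and $q(s')$ the total propensity at $s'$. Each step $s\to s'$ satisfies $\pi(s')q(s')\ge\pi(s)k_{\min}$. Since $q$ is polynomially bounded, multiplying along the path gives (T).

Finally, $\mu(x)$ is proportional to the expected time spent at visible state $x$ during an excursion from $s_0$. This is a sum over finite paths of nonnegative terms, which are computable when the rate constants are. $\blacksquare$

### 3.2 The Timer Construction:

A **timer** is a subroutine that reads an input $z\in\mathbb N^k$, leaves it unchanged, and returns after a delay. It is run by a single control molecule, whose species $L,L',\dots$ records the program position and finitely many flags. All rate constants are 1 except for one, called $\kappa$.

**Primitives.** We use five bimolecular building blocks.

1. *Add $S$:* $L\to L'+S$.
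2. *Try to remove $S$:* $L+S\to L'$ and $L\to L''$. This succeeds with probability $\#S/(\#S+1)$.
3. *Choose uniformly:* finitely many reactions $L\to L'_i$.
4. *Flip a $1/h$-coin,* where $h$ is an integer $j\ge1$ plus the counts of some species. Use $L\to L_{\rm heads}$, together with $L\to R_i$ for $1\le i<j$ and $L+S\to R_0+S$ for each counted species. Add $R_i\to L_{\rm tails}$ for $0\le i<j$. Heads has probability $1/h$, and the mean duration is exactly $1/h+(1-1/h)=1$.
5. *Flip a $\kappa$-coin:* $L\to R+F$, $\;F\xrightarrow{\kappa}F_1$, $\;F\to F_0$, $\;R+F_1\to L_{\rm heads}$, $\;R+F_0\to L_{\rm tails}$.

Each coin has its own relay species $R$ or $R_i$. The species $F,F_0,F_1$ are shared, so only one reaction has rate constant $\kappa$. We write its heads probability as $\kappa/(1+\kappa)=2^{-\alpha}$ with $\alpha\in[1,2]$, so that $\kappa\in[1/3,1]$. The total propensity is always at least 1.

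**Registers.** The registers are work species $W_j$ and pairs $(Z_i,\bar Z_i)$ for $0\le i\le k$. The input is $z_i=\#Z_i+\#\bar Z_i$ for $i\ge1$. The total $n=\#Z_0+\#\bar Z_0$ is a random index. One further species $Y$, with count $y$, sets how long the observer waits.

Let $f$ be the vector of register counts. Let $\nu_{n,z}$ be the probability distribution proportional to $1/f!$ on vectors with totals $n,z$. Under it, the $W_j$ are Poisson with mean 1 and each pair is split binomially, all independently. Put

$$\nu_z(y,f)=p(n,y)\,\nu_{n,z}(f),\qquad p(n,y)=c_0(n+2)^{-6}(y+2)^{-6},$$

where $c_0$ normalizes $p$.

A **stir** chooses uniformly among the moves $\emptyset\to W_j$, $W_j\to\emptyset$, $Z_i\to\bar Z_i$ and $\bar Z_i\to Z_i$. It performs the chosen move $S\to S'$ with probability

$$\frac{\#S}{\#S+1}\cdot\frac1{\#S'+2},$$

omitting the factor that belongs to $\emptyset$. For fixed $n,z$, stirring is irreducible and satisfies detailed balance for $\nu_{n,z}$. It always has a positive chance of changing nothing.

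A **refresh** chooses uniformly among the following four moves and performs the chosen one with the stated probability. Here $\zeta=\#Z_0$.

$$\begin{aligned}
&\emptyset\to Y:\ \frac1{(y+3)^6}\,\frac{y+1}{y+2}, && Y\to\emptyset:\ \frac1{(y+1)^6}\,\frac y{y+1},\\
&\emptyset\to Z_0:\ \frac1{(n+3)^6}\,\frac{n+1}{n+2}\,\frac1{2(\zeta+2)},\quad && Z_0\to\emptyset:\ \frac1{(n+1)^7}\,\frac\zeta{\zeta+1}.
\end{aligned}$$

Each probability is realized by a fixed sequence of primitives. Substituting the weight $p(n,y)2^{-n}\binom n\zeta$ shows that refreshing satisfies detailed balance for $\nu_z$.

A **zero test** of a set of species with total count $v$ repeats the following until it reports. Flip a $1/(v+1)$-coin. On tails, report "nonzero". On heads, report "zero" with probability

$$\eta=(n+2)^{-2}(y+2)^{-3}.$$

Each repetition ends the test with probability at least $\eta$. The report is correct if $v=0$, and is wrong with probability at most $\eta/v\le\eta$ otherwise.

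**The observer.** A **schedule** is a partial computable map $(n,z)\mapsto(a,b)\in\mathbb N^2$. From its index we build a deterministic register machine $M$. Its instructions are the stir moves, zero tests, halt, and two instructions without effect, called $a$-tick and $b$-tick. It starts with all $\bar Z_i$ and $W_j$ empty, and reads its input by moving $Z_i$ to $\bar Z_i$. It halts exactly when the schedule is defined, having executed $a$ $a$-ticks and $b$ $b$-ticks.

The observer acts once before each stir, and is either waiting, following, or finished.

- When *waiting*, it tests whether all $\bar Z_i$ and $W_j$ are empty. On the report "zero", it chooses a mode uniformly from $\{0,+,-\}$, predicts that the stir will change nothing, and starts following $M$.
- When *following*, it processes one instruction. For a move, it predicts that the stir will make that move. For any other instruction, it predicts no change. It resolves a test instruction by a zero test.
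- At an $a$-tick it flips one, two, or no $\kappa$-coins in modes $0,+,-$ respectively. At a $b$-tick it flips one, no, or two fair coins.
- A tail at a tick, or a wrong prediction, returns it to waiting. If it gets through the halt instruction, it is *finished*, and it **accepts** if its mode is $0$.

**A call** of the timer consists of three steps.

1. Refresh once. Set the observer to waiting, and clear a flag called the **mark**.
2. Flip a $1/(y+2)$-coin, and on heads go to step 3. On tails, run a *round* and repeat step 2. In a round, an unfinished observer sets the mark with probability $(y+1)^{-2}$ and then acts. The round ends with one stir, whether or not the observer has finished.
3. If the observer has accepted and the mark is set, **pause**: flip six $1/(n+2)$-coins and six $1/(y+2)$-coins, and repeat until all twelve show heads. Then return.

Define $\psi(t)=1/(1+2^t+2^{-t})$ and $\gamma=12c_0$.

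**Lemma 1.** *A call ends almost surely and preserves $z$. As a Markov kernel on $(y,f)$, it is irreducible and preserves $\nu_z$. Its mean duration from $\nu_z$ is*

$$D(z)=\gamma\sum_n\psi\big(a(n,z)\,\alpha-b(n,z)\big)+\Delta(z,\alpha),\tag{1}$$

*where the sum is over those $n$ for which the schedule is defined. Here $|\Delta|\le\Delta_0$ for an absolute constant $\Delta_0$, and $\Delta$ is continuous in $\alpha$. The number $\Delta(z,1)$ is computable from $z$ and the index of the schedule.*

*Proof.* The observer never affects a stir or the number of rounds. Given $y$, that number is geometric with mean $y+1$ and independent of the stirs. A call is therefore a refresh followed by a mixture of powers of the stir kernel, so it preserves $\nu_z$. Any single refresh or stir move can be the whole effect of a call, which gives irreducibility.

There is an absolute constant $c_1$ such that, from any point of step 2, the step ends within $c_1$ reactions with probability at least $\eta/(y+2)$. Its mean duration is thus at most $c_1(y+2)/\eta$. Step 1 has bounded length. After weighting by $p$, these two steps contribute $O((n+2)^{-2}(y+2)^{-2})$ for each $(n,y)$.

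By Wald's identity a pause has mean duration $12(n+2)^6(y+2)^6=\gamma/p(n,y)$. Pauses therefore contribute $\gamma\sum_{n,y}A(n,y)$, where $A(n,y)$ is the probability of pausing when step 2 starts from $\nu_{n,z}$. Let $A^*(n,y)$ be the same probability with infallible zero tests. Each round contains at most one test, so

$$|A(n,y)-A^*(n,y)|\le(y+1)\eta\le(n+2)^{-2}(y+2)^{-2}.\tag{2}$$

To compute $\sum_yA^*(n,y)$, let the rounds continue forever with infallible tests. Let $\tau\ge1$ be the round in which the observer finishes. The joint law of $\tau$ and the verdict does not depend on $y$. If $M$ does not halt, the observer never finishes and $A^*=0$.

Suppose $M$ halts. Every attempt to follow $M$ starts from the same register contents and has bounded length. Stirring is recurrent, so after each failure a new, independent attempt begins almost surely. Let $\lambda>0$ be the probability that the stirs match the whole computation. In modes $0,+,-$, an attempt succeeds with probabilities

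$$\lambda\,2^{-a\alpha-b},\qquad\lambda\,2^{-2a\alpha},\qquad\lambda\,2^{-2b}.$$

Hence $\tau<\infty$ almost surely, and the observer accepts with probability $\psi(a\alpha-b)$.

Put $r_y=y/(y+1)$. Given $\tau$, the probability that step 2 lasts at least $\tau$ rounds and sets the mark is

$$r_{y+1}^{\tau}\Big(1-\big(1-(y+1)^{-2}\big)^{\tau}\Big)=r_{y+1}^\tau-r_y^\tau .$$

The sum of this over $y\ge0$ is exactly 1, however large $\tau$ is. Therefore $\sum_yA^*(n,y)=\psi(a\alpha-b)$.

This proves (1), with $\Delta$ equal to the contribution of steps 1 and 2 plus $\gamma\sum_{n,y}(A-A^*)$. The terms of this series are $O((n+2)^{-2}(y+2)^{-2})$ with an absolute constant. Each term is itself a sum over initial register contents and finite reaction sequences. The Poisson tails of $\nu_{n,z}$ and the geometric bound on step 2 give explicit truncation errors, uniform in $\alpha$. Continuity and computability follow. $\blacksquare$

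### 3.3 Calibrating the Timer:

The error $\Delta$ depends on the very parameters that we would use to cancel it. The next lemma solves the resulting infinite system of equations with one real unknown.

**Lemma 2.** *Let $\varepsilon:\mathbb N^k\to\mathbb Q_{>0}$ be computable. There is a computable sequence $(z^{(n)},a_n,b_n)_{n\ge0}$ in $\mathbb N^k\times\mathbb N^2$ with the following property. For every family of continuous functions $G_z:[1,2]\to[\varepsilon(z),\infty)$, some $\alpha\in[1,2]$ satisfies*

$$\sum_{n:\,z^{(n)}=z}\psi(a_n\alpha-b_n)=G_z(\alpha)\qquad\text{for all }z.$$

*Proof.* Computably list $\mathbb N^k$ as $v_1,v_2,\dots$, with every vector occurring infinitely often. Computably choose positive rationals $\delta_j\le\min\{1/3,\varepsilon(v_j)/4\}$ with $\delta_{j+1}\le\delta_j/2$, and integers $h_j$ with $4\cdot2^{-h_j/2}\le\delta_j$. Starting from $m_1=1$, define

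$$\varphi_j(\alpha)=\sum_{i=m_j}^{2m_j}\psi(h_jm_j\alpha-h_ji).$$

Choose $m_{j+1}\ge2m_j$ so that, on any interval of length $1/m_{j+1}$, the oscillations of $\varphi_1,\dots,\varphi_j$ sum to at most $\delta_j$. This is effective because $|\psi'|\le1$. Our sequence lists the triples $(v_j,h_jm_j,h_ji)$ for $j\ge1$ and $m_j\le i\le2m_j$.

At the points $i/m_j$ we have $\varphi_j\ge1/3$. Midway between them $\varphi_j\le\delta_j$, since $\psi(t)\le2^{-|t|}$. So $\varphi_j$ takes every value in $[\delta_j,1/3]$ on every closed subinterval of $[1,2]$ of length $1/m_j$.

Given the $G_z$, we choose nested closed intervals $I_j$ of length $1/m_j$, with $I_1=[1,2]$. Let

$$g_j=\min_{I_j}\Big(G_{v_j}-\sum_{i<j,\ v_i=v_j}\varphi_i\Big).$$

We maintain $g_j\ge4\delta_j$. At the first occurrence of a vector this holds by the choice of $\delta_j$. Put $t_j=\min\{1/3,\,g_j-3\delta_j\}\ge\delta_j$, and let $I_{j+1}\subset I_j$ contain a point where $\varphi_j=t_j$. On $I_{j+1}$ we have $|\varphi_j-t_j|\le\delta_j$, so the remaining gap for $v_j$ is at least $2\delta_j$. This is at least $4\delta_{j'}$ for all $j'>j$, as required.

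Let $\alpha$ be the common point of the intervals, and fix $z$. The gap $g=G_z(\alpha)-\sum_{v_j=z}\varphi_j(\alpha)$ is nonnegative. Along the $j$ with $v_j=z$, continuity of $G_z$ and the oscillation bound give $g_j\to g$. Hence $\varphi_j(\alpha)\to\min\{1/3,g\}$ along these $j$. They are the terms of a convergent series, so $g=0$. $\blacksquare$

Fix an integer $T_0\ge\Delta_0+\gamma$.

**Theorem 2.**

(a) *For each $k$ there is one timer such that, for every $T:\mathbb N^k\to[T_0,\infty)$, some $\kappa\in[1/3,1]$ gives $D=T$.*

(b) *If $T$ is also lower semicomputable, there is a timer with $\kappa=1$ and $D=T$.*

*Proof.* (a) Apply Lemma 2 with $\varepsilon=1$. Use the schedule that sends $(n,z^{(n)})$ to $(a_n,b_n)$ and is otherwise undefined. Take $G_z(\alpha)=(T(z)-\Delta(z,\alpha))/\gamma\ge1$, and apply (1).

(b) For an index $e$, let $\Delta_e$ be the error term of its timer at $\alpha=1$. By Lemma 1, $G_e(z)=(T(z)-\Delta_e(z))/\gamma\ge1$ is lower semicomputable uniformly in $e$ and $z$. Compute rationals $1\le g_0\le g_1\le\cdots$ converging to it. Recursively, let $b_n$ be the least $b\in\mathbb N$ with

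$$\psi(b)+\sum_{i<n}\psi(b_i)<g_n.$$

Then $\sum_n\psi(b_n)\le G_e(z)$. If the inequality were strict, the $b_n$ would be bounded and the sum would diverge. So equality holds.

An index $\sigma(e)$ of the schedule $(n,z)\mapsto(0,b_n)$ is computable from $e$. By the recursion theorem, some $e$ indexes the same schedule as $\sigma(e)$. Since $\psi$ is even, the timer built from this $e$ has $D=\gamma G_e+\Delta_e=T$. $\blacksquare$

### 3.4 The Universal Chemical Boltzmann Machine (UCBM):

We now let a detailed balanced network move the visible counts, and use the timer to hold each visible state for the right length of time.

A **scaffold** is a CRN of reversible pairs with unit rate constants, together with a reachability class $\Gamma$. It contains the visible species and the pairs $(Z_i,\bar Z_i)$ for $1\le i\le k$, but no other timer species. Each state of $\Gamma$ has exactly one control molecule, and so does each side of each reaction. For every control species $L$ of the scaffold and $1\le i\le k$, it includes $L+Z_i\rightleftharpoons L+\bar Z_i$.

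States with control molecule $L_0$ are **home** states. We attach the timer through a unit-rate reaction $L_0\to L_{\rm start}$, and let calls return to $L_0$.

**Lemma 3.** *Suppose that the weights*

$$\mathcal W(x)=\sum_{s\in\Gamma:\ x(s)=x}\frac{1+D(z(s))\,\mathbf 1[s\text{ is a home state}]}{s!}$$

*have a finite sum. Then the combined CRN samples the distribution proportional to $\mathcal W$. It performs exact inference if every set $\{s\in\Gamma:x_U=u\}$ is connected by scaffold reactions that do not change $x_U$.*

*Proof.* Let $h$ list the counts of $Y,Z_0,\bar Z_0$ and the $W_j$. Its law $\lambda$ under $\nu_z$ does not depend on $z$. For $s\in\Gamma$ put $w(s,h)=\lambda(h)/s!$. For a state inside a call, let $w$ be its expected occupation time during a call, summed over initial home states with weights $w(s,h)$.

The balance equations inside calls hold by construction. Each scaffold pair satisfies detailed balance for $w$. Now fix $z$ and all scaffold counts other than the splits of the pairs. On this block of home states, $w$ is proportional to $\nu_z$. By Lemma 1, the flux that returns from calls to each home state equals the flux that it sends into calls. So $w$ is invariant. Calls do not change $x$, so the visible marginal of $w$ is $\mathcal W$.

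The chain is irreducible by Lemma 1. If each call is collapsed to one jump, the total flux is finite, since $\sum_s|s|^m/s!<\infty$ for all $m$. Calls end almost surely, so the full chain is recurrent. It is positive recurrent because $w$ is finite.

Clamping deletes only whole scaffold pairs, so $w$ remains invariant. Under the connectivity hypothesis, the same argument applies to the restriction of $w$ to $\{x_U=u\}$. $\blacksquare$

**Theorem 3.** *For a distribution $\mu$ on $\mathbb N^d$, the following are equivalent:*

1. *some CRN samples $\mu$;*
2. *$\mu$ is admissible;*
3. *some CRN samples $\mu$ and performs exact inference.*

*In 3, the reactions and initial state can be chosen to depend only on the support and on the constant in* (T). *All rate constants equal 1 except for one, $\kappa\in[1/3,1]$, which selects $\mu$. If $\mu$ is positive, the CRN is bimolecular.*

*Proof.* By Theorem 1, it remains to show that 2 implies 3. Let $K$ be a large integer, to be fixed below.

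*Positive targets.* Take $k=d$ and start from the single molecule $L_0$. Besides the exchanges of $Z_i$ and $\bar Z_i$, the scaffold has, for each $i$,

$$L_0\rightleftharpoons L_{i,0}+Z_i,\qquad L_{i,j-1}\rightleftharpoons L_{i,j}+V_{i,j}\quad(1\le j\le K),\qquad L_{i,K}\rightleftharpoons L_0+X_i .$$

Home states have $z_i=\#V_{i,j}=x_i$. Summing $1/s!$ over their splits gives $\beta(x)=2^{|x|}/(x!)^{K+2}$. The states with control $L_{i,j}$ and visible counts $x$ have total weight $2\beta(x)/(x_i+1)^{j+1}$. Thus

$$\mathcal W(x)=\beta(x)\big(1+H(x)+D(x)\big),$$

where $H$ is computable and $0\le H\le2d(K+1)$.

Clamping $X_i$ deletes only the last pair in its chain. Every state can still return home without changing $x$, and the unclamped counts still move freely. So the connectivity hypothesis holds. To treat this case together with the next, put $\mathcal Z=\mathbb N^d$ and let $A$ be the identity matrix.

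*General supports.* Let $A$ be the $d\times k$ matrix whose columns are the elements of $B$, followed by nonzero generators of $P$. Put $\mathcal Z=\{z\in\mathbb N^k:\sum_{b\in B}z_b=1\}$. The support is $A\mathcal Z$.

For each $U\subseteq\{1,\dots,d\}$, consider the lattice of $g\in\mathbb Z^k$ with $(Ag)_U=0$ and $\sum_{b\in B}g_b=0$. Write $g=g^+-g^-$ for the positive and negative parts, and order the lattice by comparing $(g^+,g^-)$ coordinatewise. By Dickson's lemma it has finitely many minimal nonzero elements. Repeated subtraction writes any lattice element $g$ as a sum of minimal elements whose signs agree with those of $g$. Therefore two points of $\mathcal Z$ with the same $(Az)_U$ are joined, inside $\mathcal Z$, by steps along these minimal elements.

For every such minimal $g$, up to sign and over all $U$, include the pair

$$L_0+\sum_ig_i^-\mathbf C_i\ \rightleftharpoons\ L_0+\sum_ig_i^+\mathbf C_i,\qquad\text{where }\ \mathbf C_i=Z_i+\sum_{j=1}^KV_{i,j}+\sum_{l=1}^dA_{li}X_l .$$

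Start from $L_0+\mathbf C_b$ for some $b\in B$. The states of $\Gamma$ are described by a point $z\in\mathcal Z$ and the splits of the pairs, with $x=Az$. The connectivity hypothesis holds by the choice of moves. The states above $z$ have total weight $\beta(z)=2^{|z|}/\big((z!)^{K+1}(Az)!\big)$, and we put $H=0$.

*Calibration.* In both cases,

$$\mathcal W(x)=\sum_{z\in\mathcal Z:\ Az=x}\beta(z)\big(1+H(z)+D(z)\big).$$

The number $\phi(x)$ of terms is polynomially bounded, and $|Az|=O(|z|)$. By (T), $\log\big(\phi(Az)/\mu(Az)\big)=O((|z|+1)\log(|z|+2))$. On the other hand, $\log z!\ge|z|\log|z|-O(|z|)$. So for large $K$, depending only on the support and $c$, the ratio $\mu(Az)/(\phi(Az)\beta(z))$ is bounded below by a positive constant. Choose $\Lambda$ so large that

$$T(z)=\frac{\Lambda\,\mu(Az)}{\phi(Az)\,\beta(z)}-1-H(z)\ \ge\ T_0\qquad(z\in\mathcal Z),\tag{3}$$

and put $T=T_0$ outside $\mathcal Z$. Theorem 2(a) gives $D=T$, so $\mathcal W=\Lambda\mu$. Lemma 3 completes the proof. $\blacksquare$

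This determines how far Boltzmann machines extend to unbounded counts. A distribution $e^{-E(x)}/Z$ on $\mathbb N^d$ can be sampled, and conditioned by clamping, exactly when $E(x)\le O(|x|\log|x|)$ for large $|x|$. No regularity of $E$ is needed. However, the usual energy $-\sum_{i<j}w_{ij}x_ix_j-\sum_i\theta_ix_i$ cannot be kept unless every weight vanishes. A positive weight makes $Z$ infinite, and a negative one violates (T).

### 3.5 Networks with Unit Rate Constants:

Theorem 3 stores the target in the digits of $\kappa$. When the target has a finite description, the reactions can store it instead.

**Theorem 4.** *A CRN with computable rate constants can sample $\mu$ if and only if $\mu$ is admissible and proportional to a lower semicomputable function. In that case, $\mu$ is sampled with exact inference by a CRN whose rate constants all equal 1, and which is bimolecular if $\mu$ is positive.*

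*Proof.* Necessity is Theorem 1. For sufficiency, choose $\Lambda$ in (3) so that $\Lambda\mu$ is a large integer multiple of the given lower semicomputable function. The functions $\phi,\beta,H$ and the set $\mathcal Z$ are computable, so $T$ is lower semicomputable. Apply Theorem 2(b) in place of Theorem 2(a). $\blacksquare$

For example, the discrete universal prior of Solomonoff and Levin is lower semicomputable, summable, and bounded below by an inverse polynomial [18]. Its normalization is therefore the exact stationary marginal of a finite bimolecular CRN with unit rate constants. Clamping that network gives the exact conditional distributions.

## 4 The Role of the Initial State

### 4.1 The Robust Construction (RCBM):

The UCBM must start with exactly one control molecule. We now remove all assumptions on the initial state, at the cost of higher molecularity.

A polynomial with nonnegative coefficients is a nonnegative combination of products of falling factorials. So a transition with such a propensity is realized by finitely many mass-action reactions, provided the polynomial is divisible by the count of the register it consumes.

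The registers are now the visible species, work species $W_j$, and one pair $(Z,\bar Z)$ with total $n$. We keep $Y$. Put

$$N=(n+2)(y+2),\quad \Pi=\prod_{i=1}^4(n+i)(y+i),\quad \omega=(y+1)N^2,\quad \rho=\Pi\omega,\quad G=(y+2)\rho,\quad J=N^{16}.$$

The **base chain** has three kinds of moves.

- *Fast moves.* Their rates are $G$ times the following: $1$ for $\emptyset\to X_i$ and $\emptyset\to W_j$; $\;x_i^K$ for $X_i\to\emptyset$; the reactant count for $W_j\to\emptyset$, $Z\to\bar Z$ and $\bar Z\to Z$; and $1$ for a blank move that changes nothing.
- *Slow moves.* These are $\emptyset\to Y$, $Y\to\emptyset$, $\emptyset\to Z$ and $Z\to\emptyset$, with respective rates $(y+1)^2$, $\;y(y+4)$, $\;(n+1)^2$ and $2(n+4)\,\#Z$.
- *Signals.* These change no count. A reset has rate $\rho$, and a mark has rate $\Pi N^2$.

There may be any number of **leaders**. Each is idle, asleep, or in a waiting or following state of the observer. Leaders that are not asleep are **awake**. Each awake leader catalyzes every base move at its base rate, and base moves occur in no other way.

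The catalyzing leader updates its state in the same reaction. A reset makes it waiting and unmarked, a mark sets its flag, and a slow move makes it idle. Only a reset ends idleness. A fast move ends one round of the observer, with the blank move standing for "no change". Coin flips and the choice of mode are made by splitting the rate constant among the outcomes. Reactions that change nothing at all are omitted from the CRN but counted in the analysis.

A zero test reads "zero" at the start of its round. It switches to "nonzero" at rate $J$ times the tested count. A leader that finishes falls asleep if it has accepted and is marked, and otherwise becomes idle.

The machine $M$ uses the sequence of Lemma 2, with $k=d$. It starts with all registers but $Z$ empty, which is what a waiting observer now tests. It copies $n$ into $W_1$, executes $a_n$ $a$-ticks and $b_n$ $b$-ticks, raises the visible counts to $z^{(n)}$, and halts.

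Finally, a sleeper becomes idle at rate $\omega$, and idle leaders are born from $\emptyset$ at rate 1. Each ordered pair of leaders becomes one idle leader at rate $J$, and each ordered triple becomes two idle leaders at rate $J$. A population of $\ell$ leaders thus shrinks by one at rate $J\ell(\ell-1)^2$.

**Theorem 5.** *A positive distribution on $\mathbb N^d$ is sampled by a robust CRN if and only if it satisfies* (T).

Necessity is Theorem 1. Sufficiency is proved in the appendix. The key point is that the sequence of base moves has the same law however many leaders there are.

### 4.2 The Mixture Construction (MCBM):

Suppose we ask only for a limit distribution. The network may then first choose a random bound $m$, and afterwards sample inside the box $\{0,\dots,m\}^d$, where (T) is no restriction. For this we need $m$ to have an arbitrarily heavy tail.

**Lemma 4.** *Let $t:\mathbb N\to[0,1]$ decrease to $0$. There are $m_0$ and a bimolecular routine that ends almost surely and leaves $m\ge m_0$ molecules of a chosen species, with $\mathbb P(m\ge l)\ge2t(l)$ for all $l>m_0$.*

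*Proof.* Choose $1\le l_1<l_2<\cdots$ with $t(l_j)\le4^{-j}$, and a coin with heads probability $\theta=\sum_j4^{-l_j}$. Consider the following program. For $i=1,2,\dots$, flip this coin $1024^i$ times, obtaining a frequency $\hat\theta$. Guess that the $i$th base-4 digit of $\theta$ is the integer nearest to $4^i\hat\theta$, modulo 4. If the guess is 1, stop with probability $1/2$.

The guess is right whenever $|\hat\theta-\theta|<4^{-i}/6$. By Chebyshev's inequality, the total probability of a wrong guess is at most $\sum_i9\cdot64^{-i}=1/7$.

Write the body of the loop using only bounded loops, and have it clear its scratch registers first. With correct zero tests, it then reaches its end from any instruction and any register contents. Infinitely many digits are 1, so the program stops almost surely from every configuration.

Run it with a control molecule, starting at $m=m_0=l_3$ and increasing $m$ after every instruction. Use the zero test of Section 3.2 with $\eta=(m+3)^{-2}$. Decrement only after the report "nonzero", which is always correct. The error probabilities sum to less than $1/2$, so almost surely only finitely many errors occur. From any fixed time, an error-free continuation stops almost surely. Hence the routine ends almost surely.

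With probability at least $\frac12\cdot\frac67\cdot2^{-j}$, no test or guess is wrong and the first $j$ chances to stop are declined. In that event $m\ge l_{j+1}$. For $j\ge3$ and $l_j\le l\le l_{j+1}$, this probability is at least $2\cdot4^{-j}\ge2t(l)$. $\blacksquare$

**Theorem 6.** *For every distribution $\mu$ on $\mathbb N^d$ with semilinear support, some CRN converges to $\mu$. It can be taken bimolecular if $\mu$ is positive. For $d=1$, some CRN converges to $\mu$ if and only if the support of $\mu$ is eventually periodic.*

*Proof.* First let $\mu$ be positive. Apply Lemma 4 with $t(l)=\mu(\|x\|_\infty\ge l)$, and let $\xi$ be the law of $m$.

We couple $\xi$ and $\mu$. Begin by giving mass $\xi(m)\mu(x)/2$ to every pair with $\|x\|_\infty\le m$. The remaining marginals $\xi'\ge\xi/2$ and $\mu'\le\mu$ have equal total mass. They satisfy $\xi'(m\ge l)\ge\mu'(\|x\|_\infty\ge l)$ for every $l$, so their quantile coupling is supported on $\|x\|_\infty\le m$. Adding the two parts gives

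$$\mu=\sum_m\xi(m)\,\mu_m,$$

where each $\mu_m$ is a distribution with support exactly $\{0,\dots,m\}^d$.

Let the routine of Lemma 4 leave $m$ molecules each of $Z_{d+1}$ and of new species $Q_1,\dots,Q_d$, and end in $L_0$. Use the scaffold

$$L_0+Q_i\rightleftharpoons L_i+Z_i,\qquad L_i\rightleftharpoons L_0+X_i\qquad(1\le i\le d),$$

together with the exchange reactions and a timer with input $(x,m)$. For each $m$ the class $\Gamma$ is finite, and $\mathcal W(x)$ is a strictly increasing affine function of $D(x,m)$. We can therefore choose $T(\cdot,m)\ge T_0$ making $\mathcal W$ a large multiple of $\mu_m$. By Theorem 2(a), one value of $\kappa$ does this for all $m$. The chain almost surely enters a positive recurrent class, and by Lemma 3 its limit has marginal $\sum_m\xi(m)\mu_m=\mu$.

Next let the support be $b+\mathbb Np_1+\dots+\mathbb Np_r$, with all $p_i\ne0$. Split each $\mu(x)$ equally among the finitely many representations of $x$. This gives a positive distribution on $\mathbb N^r$, which we produce as above on hidden species $V_i$. Start the visible counts at $b$, and add the visible molecules $p_i$ to the right side of $L_i\rightleftharpoons L_0+V_i$. Then $x=b+\sum_i\#V_i\,p_i$ at all times. The classes remain finite, so $T$ can again be chosen.

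For a finite union of such sets, split $\mu(x)$ equally among those containing $x$. Let an initial reaction choose among the corresponding networks, with rate constants equal to their total masses.

For the converse in dimension one, we use two published facts. Mutual reachability in a Petri net is definable in Presburger arithmetic [13]. Every Petri net language over one letter, with silent transitions and acceptance by a final marking, is regular [19].

Suppose the limit is a probability distribution. Then every reachable closed irreducible class is positive recurrent, since otherwise mass would be lost. So the limit is supported on exactly the reachable states that lie in closed irreducible classes. By the first fact, the set of all states in such classes is Presburger definable, hence semilinear. Add a final phase to the net that subtracts an element of this set, emitting one letter for each visible molecule removed, and accept if nothing remains. The accepted word lengths form the support of $\mu$, which is eventually periodic by the second fact. $\blacksquare$

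## 5 Discussion

The three constructions are compared in Table 1.

| Model | Targets | Guarantee | Initial state | Molecularity |
|---|---|---|---|---|
| UCBM | all satisfying (S) and (T) | sampling and inference | prescribed | 2 for positive targets |
| RCBM | all positive ones satisfying (T) | sampling | arbitrary | high |
| MCBM | all with semilinear support | limit distribution | prescribed | 2 for positive targets |

**Table 1.** The targets and properties of the three constructions. All guarantees are exact.

The results quantify what fuel adds to a chemical sampler. A detailed balanced CRN has a restricted product-Poisson distribution [1], so its visible marginal is at most $C^{|x|+1}/x!$ for some constant $C$. With Theorem 1, this forces $-\log\mu(x)=\Theta(|x|\log|x|)$ as $x$ grows within the support. Equilibrium networks thus all lie at the edge of the admissible class. Driven networks fill the whole class, and can keep the identity between clamping and conditioning. Theorem 6 shows that the remaining tail constraint is the price of having a single trajectory explore the entire distribution.

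These are results about expressive power. The observer is extremely slow, and we give no bound on mixing time or fuel use. The constructions also need exact rate constants, whether or not these all equal 1.

Several questions remain. Which admissible distributions can be sampled with fast mixing? Can one network be robust and bimolecular and also perform exact inference? Which limit distributions with non-semilinear support occur when $d\ge2$?

## 6 Appendix

We prove sufficiency in Theorem 5. Put $\beta(x)=(x!)^{-K}$ and $\varepsilon=\beta^{1/3}$. Choose $K$ to be a positive multiple of 3, so large that $\inf_x\mu(x)/\varepsilon(x)>0$. Build $M$ from the sequence that Lemma 2 gives for this $\varepsilon$. Implied constants below depend only on $d$, $K$ and $M$. In particular, they are uniform in $\alpha\in[1,2]$.

### 6.1 Recurrence from Every Initial State:

Write $s=(f,y)$ for a base state, and $q(s)\ge1$ for its total base rate. Let $\nu_n$ be the law of $f$ under which $x$ has weight proportional to $\beta(x)$, the $W_j$ are Poisson with mean 1, and $n$ is split binomially, all independently. Substitution shows that the base chain satisfies detailed balance for the finite measure $\nu(s)=\nu_n(f)/\Pi$. Since $G=O(N^8)$,

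$$\mathbb E_{\nu_n}q=O(N^9),\qquad \mathbb E_{\nu_n}q^2/\rho=O(N^{10}).\tag{4}$$

The base chain is irreducible. Its slow moves have finite total flux, and its fast moves have finite flux for each $(n,y)$. Hence there is an exhausting sequence of finite sets whose boundary fluxes tend to 0. The effective conductance to infinity is therefore zero, and the base chain is recurrent [20, Chapter 2].

Let $a$ be the number of awake leaders. All base rates carry the common factor $a$. In the *clock time* $\int a\,dt$, the base state therefore follows the base chain. From any state, the next base move occurs almost surely after finitely many reactions. So the base state $0$ is visited infinitely often.

On each such visit, the leaders merge down to one before any birth or base move with probability at least

$$\prod_{\ell\ge2}\frac{J\ell(\ell-1)^2}{J\ell(\ell-1)^2+\ell q(0)+1}>0 .$$

With a further probability bounded below, a birth and a merger then leave a single idle leader. Call the resulting state $\sigma_*$. It is reached almost surely from every initial state. Its reachability class $\Omega$ is thus irreducible and recurrent, and does not depend on $\alpha$.

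### 6.2 The Invariant Measure:

The bound just given shows that an excursion from $\sigma_*$ spends finite expected clock time at base state $0$. By the ratio ergodic theorem, we can scale the invariant measure $w$ on $\Omega$ so that

$$\sum_{\sigma\text{ with base state }s}a(\sigma)\,w(\sigma)=\nu(s)\qquad\text{for all }s.\tag{5}$$

Each base move then has the same flux as in the base chain.

The states over $s$ with an awake leader have weight at most $\nu(s)$. The set of states over $s$ in which all leaders sleep is entered only by base moves, and is left at rate at least 1. Its weight is therefore at most $\nu(s)q(s)$. The total weight over $s$ is at most $2\nu(s)q(s)$.

Let $w_\ell(s)$ be the weight over $s$ with exactly $\ell\ge2$ leaders. The set of states over $s$ with at least $\ell$ leaders is entered by base moves and births, with total flux at most $3\nu(s)q(s)$. Its outgoing flux is at least $J\ell(\ell-1)^2w_\ell(s)$. These fluxes are equal in a recurrent chain, so

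$$w_\ell(s)\le\frac{3\nu(s)q(s)}{J\ell(\ell-1)^2},\qquad\sum_{\ell\ge2}\ell\,w_\ell(s)\le\frac{5\nu(s)q(s)}J.\tag{6}$$

Each $w(\sigma)$ is continuous in $\alpha$. Indeed, the excursion formula writes $w(\sigma)/w(\sigma')$ as a sum of nonnegative continuous terms, so this ratio is lower semicontinuous. So is its reciprocal, and hence the ratio is continuous. The scale is fixed by (5) at $s=0$, where (6) makes the tails uniformly small.

### 6.3 The Visible Marginal:

Let $S(x,n,y)$ be the weight of the states with these values of $x,n,y$ and exactly one leader, which is asleep. Let $S_0(x)$ be the weight of all other states with visible counts $x$. By (5) and (6), $S_0$ is continuous in $\alpha$, and

$$S_0(x)=O\big((|x|+1)^K\beta(x)\big)=O(\varepsilon(x)).$$

A slow move leaves its leader idle, and so does a merger down to one leader. So whenever a lone leader falls asleep, it was alone at its last reset, and no birth or slow move has occurred since. Let $v(f,y)$ be the weight of the states over $(f,y)$ with exactly one leader, which is awake. Let $\mathbb P_{f,y}(x)$ be the probability that, after a reset there, the leader falls asleep at $x$ before any further reset, birth or slow move. A lone sleeping state is left at rate $\omega+1$, and $\rho=\Pi\omega$. Thus

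$$S(x,n,y)=\frac{\omega}{\omega+1}\sum_f\Pi\,v(f,y)\,\mathbb P_{f,y}(x),\qquad \nu_n(f)\Big(1-\frac{5q}J\Big)\le\Pi\,v(f,y)\le\nu_n(f),\tag{7}$$

where the sum is over $f$ with total $n$, and the bounds follow from (5) and (6).

Compare this with an ideal run, started from $\nu_n$, that has infallible tests and no births or slow moves. Measure time in units of $1/G$. The joint law of the finishing time $\tau$ and the verdict then does not depend on $y$. Resets have rate $1/(y+2)$, and marks have rate $1/(y+1)-1/(y+2)$. The ideal run falls asleep, necessarily at $x=z^{(n)}$, with probability

$$I(n,y)=\mathbb E\big[(e^{-\tau/(y+2)}-e^{-\tau/(y+1)})\,\mathbf 1_{\rm accept}\big].$$

As in Lemma 1, the acceptance probability is $\psi(a_n\alpha-b_n)$. Telescoping gives

$$\sum_yI(n,y)=\psi(a_n\alpha-b_n)-\mathbb E\big[e^{-\tau}\mathbf 1_{\rm accept}\big].\tag{8}$$

Finishing requires at least $n$ moves $\emptyset\to W_1$, and these form a unit-rate Poisson process. So the last expectation is at most $2^{-n}$. All these expectations are continuous in $\alpha$, because the number of fast moves before an independent exponential time is finite and has a law that does not involve $\alpha$.

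Put $\delta(x,n,y)=S(x,n,y)-I(n,y)\,\mathbf 1[x=z^{(n)}]$. A birth or slow move precedes the next reset with probability $O(N^2/\rho)=O(N^{-2})$. A test errs with probability at most $q/J$ in each round. Summing over the rounds of the stationary fast chain, the probability of some test error before the reset is at most

$$\big(\mathbb E_{\nu_n}q+\mathbb E_{\nu_n}q^2/\rho\big)/J=O(N^{-6}).$$

Together with (4), (7) and $\omega\ge N^2$, this gives $|\delta|=O(N^{-2})$. Each $S(x,n,y)$ is continuous in $\alpha$, being a sum of weights dominated by $\nu q$. Hence $\sum_{n,y}\delta$ converges uniformly and is continuous.

We also need an upper bound on $\delta$ that decays with $x$. In (7), births, slow moves and extra leaders can only reduce $S$. So $\delta$ is at most the probability that, before the reset, a test errs and the stationary fast chain visits $x$. The probability of such a visit is at most the stationary probability of $x$ plus the flux into $x$ divided by $\rho$. This is $O(N(|x|+1)^K\beta(x))$. Taking the geometric mean of the two bounds,

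$$\delta(x,n,y)\le O\big(N^{-5/2}(|x|+1)^{K/2}\beta(x)^{1/2}\big)=O\big(N^{-5/2}\varepsilon(x)\big).$$

Combining these estimates with (8), the visible marginal of $w$ is

$$\sum_{n:\,z^{(n)}=x}\psi(a_n\alpha-b_n)+\Delta(x,\alpha),$$

where $\Delta(x,\cdot)$ is finite and continuous, and $\Delta(x,\alpha)\le C\varepsilon(x)$ for a constant $C$. Choose $\Lambda$ with $\Lambda\mu\ge(C+1)\varepsilon$, and apply Lemma 2 to $G_x(\alpha)=\Lambda\mu(x)-\Delta(x,\alpha)$. For the resulting $\alpha$, the visible marginal of $w$ is exactly $\Lambda\mu$. In particular $w$ is finite, so the chain on $\Omega$ is positive recurrent and samples $\mu$. By Section 6.1 it is robust. $\blacksquare$
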